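# How Long Deterrence Lasts When Defense Has No Standing Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In Topaz's evolutionary game of democratic backsliding, disruptors return because defenders pay a cost even when there is nobody to confront. We determine how long deterrence lasts without such a cost, for imitation processes with any number of populations, responses, and kinds of disruptor. We assume that the responses tie when disruptors are absent, that linear conditions decide which disruptors can invade, and that disruption cannot sustain itself below a monitored level. Each population has $N$ actors, who adopt random strategies at rate $\mu$, with $\mu\to0$ and $N\mu\to\infty$. For all but countably many such levels, the mean time until disruption exceeds the level is $\exp[(C+o(1))N\sqrt\mu]$. The barrier $C$ solves an explicit shortest-path problem in which neutral drift is costly and outbreaks are free. A feedback matrix gives conditions under which the barrier against small outbreaks is positive or zero. In Topaz's exploitation game, withheld punishment alone leaves this barrier positive, and a confrontation penalty above an exact threshold removes it. With partisan punishment, two kinds of disruptor can remove a barrier that neither removes alone.

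**Keywords:** evolutionary game theory, neutral drift, indirect invasion, large deviations, second-order free riding, democratic backsliding

## Introduction

A norm can hold for a long time without being tested. While no official is packing a court, a citizen who would protest and a citizen who would look away behave alike, and nothing rewards one over the other. The willingness to punish can therefore fade until breaking the norm pays. We ask how long this takes.

Topaz [1] models backsliding as a game among defenders, disruptors, and a non-punishing public, and finds a cycle in which disruptors keep returning. The cycle requires a *standing cost*, a disadvantage that defenders bear even when no disruptor is present. Topaz notes that this assumption is untested, and that a cost paid only during confrontation would need a separate analysis. The same issue arises for peer punishment, for tit-for-tat, and for other equilibria supported by threats that are not carried out.

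Without a standing cost, the mix of responses drifts at random in quiet times. Newcomers, however, keep trying disruption. Once the mix becomes slightly too lenient, one of them succeeds, and the resulting outbreak changes the mix. If outbreaks restore deterrence, a large outbreak requires a long drift during which every newcomer fails. If outbreaks weaken deterrence, or open the way for another kind of disruptor, that wait may be unnecessary.

Our main theorem accounts for all of these possibilities in one formula. It concerns large populations in which random adoption is rare for each actor but frequent in the population. It assumes linear invasion conditions and no self-sustaining disruption below the monitored level. The logarithm of the waiting time, divided by $N\sqrt\mu$, then converges to the least cost of a route made of drift and outbreaks, at every level where that cost is continuous. We go on to give conditions for the cost to vanish, and we apply them to confrontation penalties and to partisan punishment.

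Three bodies of work are close to ours. The first studies rare mutation, where each mutant is lost or takes over before the next appears [2,3]. There, neutral drift toward non-punishers is a standard way out of an enforced equilibrium [4], formalized as indirect invasion [5]. Chassang [6] gives a recent instability result for norm enforcement in this limit. Because mutants arrive one at a time, no disruptor tests the population while it drifts.

The second allows recurrent mutation. Binmore and Samuelson [7] show that small deterministic perturbations can decide whether a set of equilibria is stable. Hart [8] shows that large populations select backward induction under a better-reply dynamic. Studies of reciprocity describe cycles sustained by noise [9] and find that mutation, or the presence of defectors, can protect cooperation [10,11]. The idea that occasional violators keep enforcement alive comes from this literature. To our knowledge, it contains no general formula for the resulting lifetime.

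The third studies rare events. The parameter $N\sqrt\mu$ appears in stochastic tunneling, where a neutral lineage produces a further mutant before it takes over [12]. Durrett, Schmidt, and Schweinsberg [13] analyze that event with a killed Wright–Fisher diffusion, and our cost of drift is the Agmon distance [14] of such a diffusion. In our problem a successful mutant changes the population and the process continues, so outbreaks can combine. Large-deviation theory at a fixed noise level [15,16] does not directly give the answer, because the barrier of order $N$ vanishes as $\mu\to0$. Our lower bound uses convex duality in the manner of Sullivan and Vinter [17,18], together with Smirnov's decomposition theorem [19,20]. Our upper bound combines the logarithmic transformation [21] with an average over independent actors.

Results states the model, derives the waiting time, and treats the two applications. Discussion interprets the findings and describes their limits. Methods proves the estimates used in Results.

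## Results

### Strategies, imitation, and assumptions

There are finitely many populations, each with $N$ actors and its own finite set of strategies. A single population pools all roles, as in [1], while two can represent elites and citizens. Let $x_i$ be the share of strategy $i$ in its population, and let $\Delta$ be the product of simplices containing $x$. We write $i\sim j$ for distinct strategies of one population, and sums over $i\sim j$ run over ordered pairs.

An actor using $i$ switches to $j\sim i$ at rate
$$q_{ij}(x)=x_j\phi_{ij}(x)+\mu\nu_j. \tag{1}$$
The imitation rates $\phi_{ij}$ are smooth and positive on $\Delta$. The weights $\nu_j$ are positive and sum to one in each population. The mean motion is $F(x)+\mu(\nu-x)$, where
$$F_i(x)=x_i\sum_{j:\,j\sim i}x_j(\phi_{ji}-\phi_{ij}).$$
All limits are taken along a sequence with
$$\mu\to0,\qquad N\mu\to\infty. \tag{2}$$
We use $K$ and $\kappa$ for positive constants that do not depend on $N$ or $\mu$ and may change from line to line.

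Some strategies are *disruptors*, indexed by $\alpha,\beta$. The others are *responses*, and each population has at least one. Write $y_\alpha=x_\alpha$ and $|y|=\sum_\alpha y_\alpha$. Let $\Sigma=\{y=0\}$ be the set of quiet states. When $|y|<1$, let $z\in\Sigma$ be the mix obtained by deleting disruptors and renormalizing each population. For a level $h\in(0,1)$, put $\Delta_h=\{|y|\le h\}$ and let $\tau_h$ be the first time that $|y|>h$.

The first assumption removes the standing cost.

**(A1)** There is $\sigma>0$ such that $\phi_{ij}=\sigma/2$ on $\Sigma$ for all responses $i\sim j$.

Let $\lambda_\alpha=F_\alpha/y_\alpha$ be the proportional growth rate of disruptor $\alpha$, a smooth function. By (A1), the growth rate of every response vanishes on $\Sigma$. Factoring out the $y_\alpha$ in the coordinates $(z,y)$ gives smooth vector fields $Y^\alpha$ with
$$F=\sum_\alpha y_\alpha Y^\alpha,\qquad Y^\alpha y_\beta=\lambda_\alpha\delta_{\alpha\beta},\qquad Y^\alpha z_i=O(z_i). \tag{3}$$
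Here $Yg$ denotes the derivative of a function $g$ along $Y$.

**(A2)** On $\Sigma$, each $\lambda_\alpha$ has the same sign (positive, zero, or negative) as some affine function. The *deterrent set* $\Sigma_0=\{z\in\Sigma:\lambda_\alpha(z)\le0\text{ for all }\alpha\}$ is nonempty.

Both assumptions hold if payoffs $\pi_i$ are linear, the responses of each population tie on $\Sigma$, some quiet state is a Nash equilibrium, and $\phi_{ij}=\phi(\pi_j-\pi_i)$ for a strictly increasing $\phi$. For example, take any Nash outcome consisting of one terminal node of a finite two-player game tree without chance moves. Its responses are the pure strategies consistent with that outcome.

The last assumption says that disruption below the monitored level is transient.

**(A3)** There is a smooth function $\Phi$ with $F\cdot\nabla\Phi\ge|y|$ on $\Omega=\Delta_h\setminus U$, where $U$ is empty or is a finite union of repelling neighborhoods of interior sources.

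A repelling neighborhood is an open ellipsoid $\{Q<1\}$, where $Q$ is a positive definite quadratic form centered at the source. Its closure must lie in the interior of $\Delta$ and satisfy $F\cdot\nabla Q\ge\kappa Q$. We take the closures to be disjoint. Assumption (A3) rules out, for instance, a stable minority of disruptors below level $h$. Methods gives two ways to verify it.

### Routes and the barrier

At a quiet state $z$, a rare disruptor $\alpha$ recruits at rate $r_\alpha^+$ and is lost at rate $r_\alpha^-$, where
$$r^+_\alpha=\sum_{i:\,i\sim\alpha}z_i\phi_{i\alpha}(z),\qquad r^-_\alpha=\sum_{i:\,i\sim\alpha}z_i\phi_{\alpha i}(z),\qquad \lambda_\alpha=r^+_\alpha-r^-_\alpha.$$
Define
$$p(z)=\sum_\alpha\nu_\alpha\max\{0,\,1-r_\alpha^-/r_\alpha^+\}.$$
In the branching approximation, successful newcomers arrive at rate $N\mu p(z)$. The function $p$ vanishes exactly on $\Sigma_0$.

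We measure drift in the Fisher metric. For a vector $u$ that sums to zero in each population, and for a gradient $\xi$, put
$$|u|_x^2=\sum_i\frac{u_i^2}{x_i},\qquad \|\xi\|_x^2=\frac12\sum_{i\sim j}x_ix_j(\xi_i-\xi_j)^2,$$
with $0/0=0$. Then $\|\xi\|_x=\max\{u\cdot\xi:|u|_x\le1\}$. Fisher distance is comparable to the Euclidean distance between the vectors $(\sqrt{x_i})$.

A *route* is a Lipschitz curve $x(s)$ in $\{|y|<1\}$, defined on a compact interval, that satisfies almost everywhere
$$x'=\sum_\alpha c_\alpha Y^\alpha(x)+u. \tag{4}$$
The controls $c_\alpha\ge0$ and $u$ are measurable, and $c$ and $|u|_x$ are bounded. Off $\Sigma$, we require that $u=0$ and that $c$ be proportional to $y$.

Off $\Sigma$, a route therefore follows an orbit of $F$, which we call an *outbreak*. On $\Sigma$, the vector $u$ represents neutral drift. There $y'=0$ almost everywhere, so $c_\alpha\lambda_\alpha=0$, and only disruptors with zero growth rate can push the mix. The *barrier* is
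$$C(h)=\inf\int\sqrt{\frac{2p(z)}{\sigma}}\;|u|_z\,ds, \tag{5}$$
where the infimum is over routes from $\Sigma_0$ to $\{|y|\ge h\}$. It is nondecreasing in $h$, and we write $C(h+)$ for its right limit.

We will show that $C(h)$ is the coefficient of $N\sqrt\mu$ in $\log\tau_h$. For a function $W$ on states, define
$$\mathcal GW(x)=\sum_{i\sim j}x_iq_{ij}\Big(e^{N[W(x+(e_j-e_i)/N)-W(x)]}-1\Big),$$
$$H_\mu(x,\xi)=\sum_{i\sim j}x_iq_{ij}\big(e^{\xi_j-\xi_i}-1\big).$$
For the process $X_t$ and an integrable stopping time $T$, Dynkin's formula reads
$$\mathbb E\,e^{NW(X_T)}=e^{NW(X_0)}+N\,\mathbb E\int_0^T\big(e^{NW}\mathcal GW\big)(X_t)\,dt. \tag{6}$$

### The waiting time: a lower bound

Suppose that the initial states approach $\Sigma_0$. Fix $0<C'<C(h)$ and $\eta\in(0,1)$. Let $\Gamma$ consist of the points of $\Omega$ that have $|y|=h$ or lie on $\partial U$. Methods constructs a smooth function $S$ with
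$$\begin{gathered}
S<0\ \text{on }\Sigma_0,\qquad S>C'\ \text{on }\Gamma,\\
F\cdot\nabla S\le-\kappa|y|\ \text{on }\Omega,\qquad \tfrac\sigma2\|\nabla S\|_z^2<\max\{p,\eta\}\ \text{on }\Sigma.
\end{gathered} \tag{7}$$
It then constructs $W=\sqrt\mu\,(S+o(1))$ such that $\mathcal GW\le0$ on $\Omega$, except at states with $p(z)<\eta$ and $|y|=O(\sqrt\mu)$. At those states $\mathcal GW\le K\mu$.

On $\Sigma$, the function $S$ is Lipschitz in the Fisher metric, with a constant independent of $\eta$. The sets $\{p\le\eta\}$ shrink to $\Sigma_0$. Hence $S\le\delta(\eta)$ on $\{p\le\eta\}$, where $0<\delta(\eta)\to0$ as $\eta\to0$.

The process leaves $\Omega$ by time $\tau_h$, and it does so within $O(1/N)$ of $\Gamma$. Stopping (6) at the earlier of this exit and time $t$ gives
$$\mathbb P(\tau_h\le t)\le(1+KNt)\exp\big[-N\sqrt\mu\,(C'-\delta(\eta)-o(1))\big].$$
By (2), $\log N=o(N\sqrt\mu)$. Thus $\log\tau_h/(N\sqrt\mu)$ exceeds any fixed number below $C(h)$ with probability tending to one. If $C(h)=0$, the same conclusion holds because the total jump rate is $O(N)$.

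### The waiting time: an upper bound

We may suppose that $C(h+)<\infty$. Fix $h'\in(h,1)$ so close to $h$ that $C(h')<\infty$ and $F\cdot\nabla\Phi\ge|y|/2$ on $\Delta_{h'}\setminus U$. Fix a route from $\Sigma_0$ to level $h'$, and let $J$ be its cost.

Now put $W(x)=N^{-1}\log\mathbb E_x e^{-\tau_h}$. This function is nonpositive, vanishes when $|y|>h$, and satisfies $\mathcal GW\le1/N$ everywhere. For $x\in\Delta$, let $V(x)$ be the mean of $W$ when all actors draw their strategies independently according to $x$. Thus $V$ is the Bernstein polynomial of $W$. Methods proves that, for some $\mu'=\mu-O(1/N)$,
$$H_{\mu'}(x,\nabla V)\le K/N\quad\text{on }\Delta, \tag{8}$$
$$V\le W+K/\sqrt N\ \text{ at every state},\qquad V\ge-K/N\ \text{ when }|y|\ge h'. \tag{9}$$
We will show that $V\ge-\sqrt\mu\,(J+o(1))$ throughout $\Delta$.

Since $e^v-1\ge v$, inequality (8) gives
$$\big(F+\mu'(\nu-x)\big)\cdot\nabla V\le K/N. \tag{10}$$
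The mutation terms in (8) are at least $-K\mu$. Discarding them, and using $e^v+e^{-v}-2\ge v^2$, gives
$$F\cdot\nabla V+\kappa\|\nabla V\|_x^2\le K\mu. \tag{11}$$
It follows that $\|\nabla V\|_x\le K(\sqrt\mu+|F|_x)$. By (3),
$$\|\nabla V\|_x\le K\Big(\sqrt\mu+|y|+\sum_\alpha\sqrt{y_\alpha}\,|\lambda_\alpha|\Big). \tag{12}$$
In particular, the functions $V/\sqrt\mu$ are uniformly Lipschitz on $\Sigma$ in the Fisher metric. The segment from $z$ to $x$ has Fisher length $O(\sqrt{|y|})$, so on $\Delta_{h'}$ we also have
$$|V(x)-V(z)|\le K(\mu+|y|). \tag{13}$$

We first treat outbreaks. Each excursion of the route from $z^-\in\Sigma$ to $z^+\in\Sigma$ is a reparametrized complete orbit of $F$. Along it,
$$\int_{-\infty}^{\infty}|y|\,dt=\int\sum_\alpha c_\alpha\,ds<\infty.$$
For fixed $\eta>0$, we can therefore choose times $t_\pm$ with $\pm t_\pm\in[\eta/\sqrt\mu,\,2\eta/\sqrt\mu]$ and $|y(t_\pm)|=o(\sqrt\mu)$. By (11), $V$ increases by at most $K\eta\sqrt\mu$ between these times. Using (13) and the Lipschitz bound at both ends, and then letting $\eta\to0$, we obtain
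$$V(z^+)\le V(z^-)+o(\sqrt\mu). \tag{14}$$
The same argument and (9) show that $V\ge-o(\sqrt\mu)$ at the route's last point on $\Sigma$.

We next treat drift. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which $V/\sqrt\mu$ converges uniformly on $\Sigma$. Its limit $f$ is Lipschitz in the Fisher metric and vanishes at the route's last point on $\Sigma$. Along the route, $|z_i'|\le K\sqrt{z_i}$, so $f(z(s))$ is Lipschitz. Methods proves that
$$\frac{d}{ds}f(z(s))\le\sqrt{2p/\sigma}\;|u|_z \tag{15}$$
at almost every time when the route is on $\Sigma$. By (14), the net change of $f(z(s))$ over each excursion is nonpositive. Integration gives $f\ge-J$ at the route's starting point. The set $\Sigma_0$ is convex, and its segments can be parametrized as routes of zero cost. Applying (15) to them gives $f\ge-J$ on all of $\Sigma_0$.

It remains to treat arbitrary starting points. From a point of $U$, a displacement of size $O(\mu)$ puts us at distance at least $\mu$ from the source. The orbit of $F$ then leaves $U$ in time $O(\log(1/\mu))$. By (11) and (12), $V$ increases by at most $o(\sqrt\mu)$ in these two steps. In view of (9), we may therefore start in $\Delta_{h'}\setminus U$.

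Follow the field $F+\mu'(\nu-x)$ for time $\sqrt N$. This orbit cannot enter $U$. By (10), $V$ increases along it by at most $K/\sqrt N=o(\sqrt\mu)$. If the orbit reaches level $h'$, then (9) gives the required bound.

Otherwise, integrating the derivative of $\Phi$ shows that the time average of $|y|$ is at most $K(N^{-1/2}+\mu)=o(\sqrt\mu)$. Some interval of length $\mu^{-1/4}$ then also has average $o(\sqrt\mu)$. The orbit moves by $o(1)$ during that interval, so along a subsequence it converges there to a point $z\in\Sigma$. If $\lambda_\alpha(z)>0$, then $\dot y_\alpha\ge\kappa(y_\alpha+\mu)$ throughout the interval, which would force $y_\alpha>1$. Hence $z\in\Sigma_0$. At a time in the interval with $|y|=o(\sqrt\mu)$, (13) gives $V\ge-\sqrt\mu\,(J+o(1))$. The same bound therefore holds at the starting point.

By (9), the number $w_0=\min_x\mathbb E_xe^{-\tau_h}$ is at least $\exp[-N\sqrt\mu\,(J+o(1))]$. From every state, $\tau_h\le\log(2/w_0)$ with probability at least $w_0/2$. The Markov property gives
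$$\max_x\mathbb E_x\tau_h\le(2/w_0)\log(2/w_0).$$
We now let $J$ decrease to $C(h')$ and $h'$ decrease to $h$. Markov's inequality supplies the corresponding bound in probability. Together, the two bounds prove our main result.

**Theorem 1 (Lifetime of deterrence).** *Assume (A1)–(A3), let $\mu\to0$ with $N\mu\to\infty$, and let the initial states approach $\Sigma_0$. Then*
$$C(h)\le\liminf\frac{\log\mathbb E\tau_h}{N\sqrt\mu}\le\limsup\frac{\log\mathbb E\tau_h}{N\sqrt\mu}\le C(h+).$$
*The upper bound holds uniformly over all initial states. If $C(h)=C(h+)$, which fails for at most countably many $h$, then*
$$\frac{\log\mathbb E\tau_h}{N\sqrt\mu}\to C(h),\qquad \frac{\log\tau_h}{N\sqrt\mu}\to C(h)\ \text{ in probability.}$$

### Feedback: when the barrier vanishes

Call a disruptor *marginal* at $z\in\Sigma$ if its growth rate there is zero, and let $I(z)$ be the set of marginal disruptors. The *feedback matrix*
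$$G_{\alpha\beta}(z)=Y^\beta\lambda_\alpha(z),\qquad \alpha,\beta\in I(z),$$
records how a small outbreak of $\beta$ changes the growth rate of $\alpha$.

Suppose first that, at every point of $\Sigma_0$ with a marginal disruptor, there are weights $d_\alpha>0$ and a symmetric negative definite matrix $Q$ such that
$$d_\alpha G_{\alpha\beta}\le Q_{\alpha\beta}\qquad\text{for all }\alpha,\beta\in I(z). \tag{16}$$
Assume for a contradiction that $C(h)=0$. Restart a route at its last point on $\Sigma$ within distance $\delta$ of $\Sigma_0$. All later drift occurs where $p$ has a positive lower bound depending on $\delta$. By choosing sufficiently cheap routes and letting $\delta\to0$, we obtain routes to level $h$ with $\int|u|_z\,ds\to0$. Their starting points lie in $\Sigma$ and, along a subsequence, converge to some $z^*\in\Sigma_0$.

Follow these routes while they stay in a small neighborhood of $z^*$. We have $y_\alpha'=c_\alpha\lambda_\alpha$ and $y_\alpha(0)=0$, so $c_\alpha=0$ for $\alpha\notin I(z^*)$. For the other disruptors, put $\gamma_\alpha(s)=\int_0^sc_\alpha$. Given $\eta>0$, a small enough neighborhood ensures that
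$$\lambda_\alpha\le o(1)+\sum_\beta\big(G_{\alpha\beta}(z^*)+\eta\big)\gamma_\beta.$$
Multiply by $d_\alpha c_\alpha$, sum, and integrate. By (16) and the symmetry of $Q$,
$$0\le\sum_\alpha d_\alpha y_\alpha\le o(1)|\gamma|+\tfrac12\gamma^\top Q\gamma+K\eta|\gamma|^2.$$
For small $\eta$, this forces $|\gamma|=o(1)$. The routes then never leave the neighborhood, so they cannot reach level $h$.

Suppose instead that, at some $z^*\in\Sigma_0$, there are a nonempty set $I\subset I(z^*)$ and weights $d_\alpha>0$ such that
$$\sum_{\alpha\in I}d_\alpha G_{\alpha\beta}>0\qquad\text{for all }\beta\in I. \tag{17}$$
Work on the face where only disruptors in $I$ are present, and put $L=\sum_{\alpha\in I}d_\alpha\lambda_\alpha$. In a small ball around $z^*$, we have $F\cdot\nabla L\ge\kappa|y|$. Start an orbit of $F$ at mix $z^*$, with $y_\alpha=\varepsilon$ for all $\alpha\in I$.

If this orbit stayed in the ball, then $\int|y|\,dt$ would be finite and the orbit would converge to a point of $\Sigma$. Every $\lambda_\alpha$ with $\alpha\in I$ would be nonpositive there, since otherwise $y_\alpha$ would grow. As $L$ starts at $O(\varepsilon)$, we would get $\int|y|\,dt=O(\varepsilon)$. These growth rates would then remain $O(\varepsilon)$, and $y$ would change by only $O(\varepsilon^2)$. For small $\varepsilon$, this contradicts $y\to0$.

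The orbits therefore leave the ball. Parametrize them by $\int|y|\,dt$ and let $\varepsilon\to0$. Their velocities lie in the sets
$$\Big\{\sum_{\alpha\in I}c_\alpha Y^\alpha(x):\ c\ge0,\ \sum_\alpha c_\alpha=1,\ y=|y|c\Big\},$$
which are bounded and convex and have closed graph. Uniform limits of solutions of such a differential inclusion are again solutions [22]. A subsequence thus converges to a route of zero cost from $z^*$ along which $L$ strictly increases. This route either leaves $\Sigma$ or reaches a point of $\Sigma$ with some $\lambda_\alpha>0$, from which an outbreak of $\alpha$ leaves $\Sigma$. We have proved the following criterion.

**Proposition 2 (Feedback).** *Assume (A1) and (A2).*

*(i) If (16) holds at every point of $\Sigma_0$ with a marginal disruptor, then $C(h)>0$ for every $h\in(0,1)$.*

*(ii) If (17) holds at some point of $\Sigma_0$, then $C(h)=0$ for all sufficiently small $h$.*

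When at most two disruptors are marginal at once, these conditions decide all cases except equalities. A positive diagonal entry gives (17), and a single marginal disruptor with $G<0$ satisfies (16). For two marginal disruptors with negative diagonal entries, compare
$$\max\{G_{12},0\}\max\{G_{21},0\}\qquad\text{with}\qquad G_{11}G_{22}.$$
If the first is larger, any ratio $d_2/d_1$ strictly between $|G_{11}|/G_{21}$ and $G_{12}/|G_{22}|$ gives (17). If it is smaller, enlarge the off-diagonal entries to positive numbers whose product is still below $G_{11}G_{22}$. Weights that symmetrize the enlarged matrix give (16).

### A penalty paid only during confrontation

We return to the defenders $D$, non-punishers $P$, and disruptors $A$ of Topaz's exploitation regime. We remove the standing cost and charge a penalty $k\ge0$ when a defender confronts a disruptor before a non-punishing audience:
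$$\pi_D=b_Dx_A-kx_Px_A,\qquad \pi_P=-a_Px_A,\qquad \pi_A=-a_Ax_D+b_Ax_P. \tag{18}$$
The other four parameters are positive. We use the local update rule [23], with $\phi_{ij}=(\sigma+\pi_j-\pi_i)/2$ and $\nu_j=1/3$. The constant $\sigma$ strictly exceeds every payoff difference. Then $F$ is the replicator field.

Write $y=x_A$ and $z=x_P/(x_D+x_P)$, and put
$$B=b_D+a_P,\qquad z_c=\frac{a_A}{a_A+b_A},\qquad k^*=\frac{B}{z_c}.$$
On $\Sigma$, the disruptor's growth rate is $\lambda(z)=(a_A+b_A)(z-z_c)$. Thus (A1) and (A2) hold, with $\Sigma_0=[0,z_c]$. The field $Y=F/y$ satisfies
$$Yz=z(1-z)\big(kz(1-y)-B\big),\qquad Yy=(1-y)\big(\pi_A-(1-z)\pi_D-z\pi_P\big). \tag{19}$$
The feedback at $z_c$ therefore has the sign of $k-k^*$. Methods verifies (A3) at every level when $k\ne k^*$.

Let $k<k^*$, and let $z_h$ be the infimum of the mixes from which an outbreak reaches level $h$. Proposition 2 gives $z_h>z_c$. The outbreak from $z=1$ crosses every level, so $z_h<1$. Every completed outbreak ends in $\Sigma_0$, and hence a cheapest route drifts from $z_c$ to $z_h$.

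An outbreak from $z>z_h$ must exceed level $h$. Otherwise it would return to $\Sigma_0$ and enclose all outbreaks from $(z_c,z)$, keeping them strictly below $h$. Consequently $C(h+)=C(h)$, and Theorem 1 gives the waiting time. For $k>k^*$, Methods proves a direct upper bound. The results are as follows.

**Proposition 3 (Confrontation threshold).** *Consider (18), started with all actors defending, and let $\mu\to0$ with $N\mu\to\infty$.*

*(i) If $0\le k<k^*$, then for every $h\in(0,1)$,*
$$\frac{\log\mathbb E\tau_h}{N\sqrt\mu}\longrightarrow\int_{z_c}^{z_h}\sqrt{\frac{4\lambda(z)}{3\sigma(\sigma+\lambda(z))\,z(1-z)}}\;dz>0.$$

*(ii) If $k>k^*$ and $0<h<1-k^*/k$, then $\log\mathbb E\tau_h\le K(N\mu+\log N)$. This covers the time to a disruptor majority when $k>2k^*$.*

For example, take $\mu=(\log N)/N$. The mean wait for a disruptor majority is $\exp[\Theta(\sqrt{N\log N})]$ when $k<k^*$, and it is at most polynomial in $N$ when $k>2k^*$.

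### Partisan punishment

The evidence reviewed in [1] indicates that voters punish the opposing side more readily than their own. To represent this, take disruptors $A_1,A_2$ from two camps, impartial defenders $D$, and partisans $P_1,P_2$ who tolerate only their own camp's disruptors.

A disruptor earns $b_A$ against a co-partisan and $-a_A$ against the other two responses. Against a disruptor, a defender earns $b_D$, a co-partisan earns $-a_P$, and an opposing partisan earns $b_D+g$. The parameter $g\ge0$ is the partisan gain from the other camp's misconduct. All remaining payoffs are zero, so there is neither a standing cost nor a confrontation penalty. We use the local update rule and assume $b_A>a_A$.

Let $z_1,z_2$ be the partisan shares on $\Sigma$. Then $\lambda_\alpha=(a_A+b_A)(z_\alpha-z_c)$. If $M$ denotes the payoff matrix, the feedback matrix is $G_{\alpha\beta}=\sum_iz_iM_{\alpha i}M_{i\beta}$. Wherever $A_1$ is marginal,
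$$G_{11}=-(z_cb_AB+z_2a_Ag)<0,$$
and the same calculation applies to $A_2$. Both are marginal only at $z_1=z_2=z_c$, which is feasible because $z_c<1/2$. There,
$$G_{12}=G_{21}=z_c(a_AB+b_Ag),\qquad G_{11}+G_{12}=z_c(b_A-a_A)(g-B).$$
For $g\ne B$, all principal minors are nonzero, which by Methods gives (A3) at small levels. Proposition 2 and Theorem 1 now apply.

**Proposition 4 (Partisan cascades).** *In the partisan game, let $b_A>a_A$ and $g\ne b_D+a_P$. Start with all actors defending, let $\mu\to0$ with $N\mu\to\infty$, and fix a sufficiently small $h>0$. If either kind of disruptor is removed from the game, then $\log\mathbb E\tau_h=\Theta(N\sqrt\mu)$. With both kinds available, the same holds when $g<b_D+a_P$, whereas $\log\mathbb E\tau_h=o(N\sqrt\mu)$ when $g>b_D+a_P$.*

## Discussion

The existence of a neutral path from defenders to non-punishers does not tell us how quickly deterrence will fail. When newcomers are frequent, the population must travel that path without triggering a corrective outbreak. If the barrier is positive, more experimentation makes deterrence last longer within the range (2), because the logarithm of the lifetime grows like $\sqrt\mu$.

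The results also separate the two tendencies that Topaz combines. Without a standing cost, withheld punishment alone leaves a positive barrier at every level. A sufficiently strong penalty on confrontation removes it, because the first disruptors then make the population more lenient. Partisan punishment can have a similar effect without that penalty. Each outbreak strengthens deterrence against its own camp, but it can weaken deterrence against the other camp by more. Studying one kind of violation at a time would miss this possibility.

Our conclusions have four limitations. First, they require $N\mu\to\infty$ and concern logarithms of waiting times. They give no prefactors and do not describe the transition to rare mutation.

Second, (A3) excludes persistent disruption below the monitored level, such as a stable coalition in Topaz's accommodation regime. Escape from such a state is a different problem.

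Third, a zero barrier shows in general only that the logarithm of the waiting time is $o(N\sqrt\mu)$. The stronger bound in Proposition 3 is specific to game (18). Even there, $k^*$ is the exact threshold for small outbreaks, while the condition $k>2k^*$ for majorities is only sufficient.

Fourth, Proposition 2 leaves some cases undecided when three or more disruptors are marginal together. Theorem 1 still applies to those games under (A1)–(A3), but the barrier must be evaluated from (5).

## Methods

### Constructing the function $S$

We use the following consequence of Smirnov's decomposition theorem [19, Theorem C; see also 20]. Let $\mathbf J$ be a finite vector measure with compact support in Euclidean space. Suppose that
$$\int\nabla S\cdot d\mathbf J=\int S\,d\rho_1-\int S\,d\rho_0$$
for all smooth $S$, where $\rho_0,\rho_1$ are mutually singular probability measures. Then there is a random rectifiable curve whose initial and final points have laws $\rho_0$ and $\rho_1$. Its expected arclength measure is at most $|\mathbf J|$. Almost surely, its unit tangent equals $d\mathbf J/d|\mathbf J|$ almost everywhere along it.

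Let $\mathcal V$ be the disjoint union of two compact sets of pairs $(x,v)$, each carrying a cost $\ell$.

- An *outbreak pair* has $x\in\Omega$ and $v=\sum_\alpha c_\alpha Y^\alpha(x)$, where $c$ is a probability vector with $y=|y|c$. Its cost is $\ell=0$.
- A *drift pair* has $x\in\Sigma$ and $|v|_x\le1$. Its cost is $\ell=\sqrt{2\max\{p(x),\eta\}/\sigma}$.

By compactness, (7) follows if $v\cdot\nabla S<\ell$ on $\mathcal V$, $S<0$ on $\Sigma_0$, and $S>C'$ on $\Gamma$.

Suppose no smooth $S$ satisfies these inequalities. The triples $(\ell-v\cdot\nabla S,\,-S,\,S-C')$ then form an affine space that misses the open cone of positive continuous functions on $\mathcal V\sqcup\Sigma_0\sqcup\Gamma$. The Hahn–Banach and Riesz theorems give nonnegative measures $m,\rho_0,\rho_1$ on these three sets, not all zero, such that
$$\int v\cdot\nabla S\,dm=\int S\,d\rho_1-\int S\,d\rho_0\quad\text{for all }S,\qquad \int\ell\,dm\le C'\rho_1(\Gamma).$$
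Taking $S=1$ shows that $\rho_0$ and $\rho_1$ have equal mass. If that mass were zero, $m$ would charge only outbreak pairs. On those pairs $v\cdot\nabla\Phi\ge1$, by (A3) and continuity, so $m$ would vanish too. We can therefore normalize $\rho_0$ and $\rho_1$ to be probability measures.

Let $\bar m$ be the marginal of $m$ on $\Omega$, and let $\bar v(x),\bar\ell(x)$ be the conditional means of $v,\ell$. Apply the decomposition theorem to $\mathbf J=\bar v\,\bar m$. The expected arclength integral of $1/|\bar v|$ is finite, and that of $\bar\ell/|\bar v|$ is at most $C'$. Choose a curve for which the first integral is finite and the second is at most $C'$, and reparametrize it so that $x'=\bar v(x)$.

Averaging the outbreak and drift pairs separately puts $\bar v$ in the form (4), with $\sqrt{2p/\sigma}\,|u|_z\le\bar\ell$. The curve is thus a route from $\Sigma_0$ to $\Gamma$ of cost at most $C'$. It cannot reach $\partial U$, where $F$ points outward. It therefore reaches level $h$, contradicting $C'<C(h)$.

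### Correcting for rare disruptors

Choose smooth functions $\theta_\alpha(z)\ge0$ with $r_\alpha^+-r_\alpha^-e^{\theta_\alpha}\ge\kappa$ on their supports. They can approximate $\max\{0,\log(r_\alpha^+/r_\alpha^-)\}$ uniformly. By (7), we can therefore arrange that
$$\tfrac\sigma2\|\nabla S\|_z^2<\sum_\alpha\nu_\alpha(1-e^{-\theta_\alpha})\qquad\text{on }\{p\ge\eta\}. \tag{20}$$
For a large fixed $M$, put $\epsilon=M\mu$ and
$$W=\sqrt\mu\,S-\epsilon\sum_\alpha\theta_\alpha(z)\log(1+y_\alpha/\epsilon),\qquad \vartheta_\alpha=\frac{\epsilon\,\theta_\alpha}{\epsilon+y_\alpha}.$$
Set $\vartheta_i=0$ for responses. Since $\epsilon\log(1/\epsilon)=o(\sqrt\mu)$, we have $W=\sqrt\mu\,(S+o(1))$ and $\nabla W=\sqrt\mu\,\zeta-\vartheta$, where $\zeta=\nabla S+o(1)$.

Along a jump, the second derivative of $W$ is bounded, apart from a term $O(1/(\mu+y_\alpha))$ for each disruptor involved. Jumps involving $\alpha$ have $x_iq_{ij}=O(\mu+y_\alpha)$. Hence
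$$\mathcal GW=H_\mu(x,\nabla W)+O(1/N)=H_\mu(x,\nabla W)+o(\mu).$$
The bound $(\mu+y_\alpha)\vartheta_\alpha=O(\mu)$ controls the cross terms and gives
$$H_\mu(x,\nabla W)=H_\mu(x,\sqrt\mu\,\zeta)+H_\mu(x,-\vartheta)+o(\mu).$$
By Taylor expansion and (A1),
$$H_\mu(x,\sqrt\mu\,\zeta)=\sqrt\mu\,F\cdot\zeta+\tfrac{\sigma\mu}2\|\nabla S\|_z^2+O(\mu|y|)+o(\mu).$$
For the other term,
$$H_\mu(x,-\vartheta)=-\sum_\alpha(1-e^{-\vartheta_\alpha})\big[\mu\nu_\alpha+y_\alpha(r_\alpha^+-r_\alpha^-e^{\vartheta_\alpha})\big]+O(\mu|y|).$$
The part of each summand containing $y_\alpha$ contributes at most $-\kappa y_\alpha\vartheta_\alpha$, with $\kappa$ independent of $M$. Also,
$$\mu(e^{-\vartheta_\alpha}-e^{-\theta_\alpha})\le\mu(\theta_\alpha-\vartheta_\alpha)=y_\alpha\vartheta_\alpha/M.$$
Taking $M$ large and using (7), we conclude that
$$\mathcal GW\le-\kappa\sqrt\mu\,|y|+\mu\Big[\tfrac\sigma2\|\nabla S\|_z^2-\sum_\alpha\nu_\alpha(1-e^{-\theta_\alpha})+o(1)\Big]$$
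on $\Omega$. By (20), this is the estimate used in the lower bound.

### Averaging over independent actors

We prove (8) and (9). Let $X$ be the empirical state when actors draw independently according to $x$, so that $V(x)=\mathbb EW(X)$. Let $X^i$ be the empirical state when one designated actor in the population of $i$ is assigned that strategy. For $i\sim j$, the multinomial formulas give
$$\mathbb E[X_i\,\psi(X)]=x_i\,\mathbb E\psi(X^i),\qquad (\partial_j-\partial_i)V=N\,\mathbb E[W(X^j)-W(X^i)]$$
for every function $\psi$. Put $Q_{ij}=q_{ij}(X^i)$. Averaging $\mathcal GW\le1/N$ and applying Jensen's inequality yields
$$\sum_{i\sim j}x_i\Big[e^{\mathbb E\log Q_{ij}}\,e^{(\partial_j-\partial_i)V}-\mathbb EQ_{ij}\Big]\le\frac1N. \tag{21}$$

Fix a pair, and abbreviate $Q=Q_{ij}$ and $q=q_{ij}(x)$. Smoothness gives $\mathbb EQ=q+O(1/N)$. Put $Z=X^i_j+1/N$. Since $NX^i_j$ is binomial with parameters $N-1$ and $x_j$, we have $x_j\mathbb E[1/Z]\le1$. Consequently
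$$\mathbb E\frac{(Z-x_j)^2}{Z}\le\mathbb EZ-x_j\le\frac1N.$$
By (2), $Q\ge\kappa Z$. Moreover,
$$|Q-q|\le K\big(|Z-x_j|+1/N+Z|X^i-x|\big).$$
Together these give $\mathbb E[(Q-q)^2/Q]\le K/N$. The inequality
$$\log\frac Qq\ge1-\frac qQ=\frac{Q-q}{q}-\frac{(Q-q)^2}{qQ}$$
now implies $e^{\mathbb E\log Q}\ge q-K/N$. This lower bound is at least $x_j\phi_{ij}+\mu'\nu_j$ for a suitable $\mu'=\mu-O(1/N)$, and $\mu'$ is eventually positive. Substitution in (21) proves (8).

For (9), the inequality $\mathcal GW\le1/N$ shows that a jump from $i$ to $j$ increases $NW$ by at most
$$K+\log\frac1{x_i}+\log\frac1{x_j+1/N}.$$
Join two states $x,\tilde x$ by jumps that change each coordinate monotonically. Then
$$W(\tilde x)-W(x)\le\sum_i\Big|\int_{x_i}^{\tilde x_i}\big(K+\log(1/s)\big)\,ds\Big|.$$
Thus $W$ is uniformly bounded, and Chebyshev's inequality gives the second part of (9).

For $x_i>0$, the $i$th term is at most $|\tilde x_i-x_i|\,(K+1+\log(1/x_i))$. Take $\tilde x=X$. Coordinates with $x_i=0$ do not change, and $\mathbb E|X_i-x_i|\le\sqrt{x_i/N}$. This gives the first part of (9).

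### The cost of drift

We prove (15). Consider a time $s$ when the route is on $\Sigma$, the derivatives in question exist, and (4) holds with $y'=0$. We may assume that there are times $\tilde s\downarrow s$ when the route is again on $\Sigma$, with the same absent responses and the same marginal disruptors. There are only finitely many such patterns, so the density theorem shows that almost every $s$ qualifies. By (A2), the pattern also holds on the segment from $z(s)$ to $z(\tilde s)$ when $\tilde s$ is close to $s$.

Freeze $c=c(s)$, and fix $\omega,\eta>0$. Elementary minimization gives
$$\inf_{n>0}\big(\sqrt{nr^++\nu}-\sqrt{nr^-}\big)^2=\nu\max\{0,1-r^-/r^+\}.$$
We can therefore choose constants $n_\alpha>0$ such that, on every sufficiently short segment,
$$\sum_\alpha\big(\sqrt{n_\alpha r_\alpha^++\nu_\alpha}-\sqrt{n_\alpha r_\alpha^-}\big)^2<p(z(s))+\eta. \tag{22}$$

Lift each point $z$ of the segment to a point $x\in\Delta$. Give each absent response the share $\sqrt\mu$, set
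$$y_\alpha=\omega c_\alpha\sqrt\mu+n_\alpha\mu,$$
and reduce the remaining shares proportionally in each population. Because $c_\alpha\lambda_\alpha(z)=0$, the right side of (12) is $O(\sqrt\mu)$ between $z$ and $x$. Hence $V(x)-V(z)=o(\sqrt\mu)$.

Normalize $\xi=\nabla V(x)$ so that $\sum x_i\xi_i=0$ in each population. Then $x_i\xi_i^2\le K\mu$ for every strategy. Thus $\xi_i=O(\sqrt\mu)$ for responses present at $z$, and $\xi_i=o(1)$ for absent responses. For disruptors, $\xi_\alpha=O(1)$ and $y_\alpha|\xi_\alpha|=o(\sqrt\mu)$.

With $\Lambda(v)=e^v-1-v\ge0$, write
$$H_{\mu'}(x,\xi)=\big(F+\mu'(\nu-x)\big)\cdot\xi+\sum_{i\sim j}x_i(x_j\phi_{ij}+\mu'\nu_j)\,\Lambda(\xi_j-\xi_i).$$
Put $w=\sum_\alpha c_\alpha Y^\alpha(z)$, which is supported on the responses present at $z$. By the preceding bounds, the linear term equals
$$\omega\sqrt\mu\,w\cdot\xi+\sum_\alpha\big(y_\alpha\lambda_\alpha(z)+\mu\nu_\alpha\big)\xi_\alpha+o(\mu).$$
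In the remaining sum, keep only pairs of present responses and pairs joining a present response to a disruptor. Their total is
$$\tfrac\sigma2\|\xi\|_z^2+\sum_\alpha\big[(y_\alpha r_\alpha^++\mu\nu_\alpha)\Lambda(\xi_\alpha)+y_\alpha r_\alpha^-\Lambda(-\xi_\alpha)\big]+o(\mu).$$
Now use $a(e^v-1)+b(e^{-v}-1)\ge-(\sqrt a-\sqrt b)^2$ and (22). When $c_\alpha>0$ we have $r_\alpha^+=r_\alpha^-$, so raising $y_\alpha$ above $n_\alpha\mu$ only decreases the square. With $\hat\xi=\xi/\sqrt\mu$, inequality (8) becomes
$$\omega\,w\cdot\hat\xi+\tfrac\sigma2\|\hat\xi\|_z^2\le p(z(s))+\eta+o(1).$$

Define $\tilde u$ along the segment by $z(\tilde s)-z(s)=(\tilde s-s)(w+\tilde u)$. Young's inequality gives
$$(w+\tilde u)\cdot\hat\xi\le\frac{p(z(s))+\eta}{\omega}+\frac{\omega|\tilde u|_z^2}{2\sigma}+o(1).$$
Integrate along the lifted segment and take the limit (2). Then divide by $\tilde s-s$ and let $\tilde s\downarrow s$. The set of present responses is fixed, so $|\tilde u|_z\to|u(s)|_{z(s)}$. Letting $\eta\to0$ and taking the infimum over $\omega$ proves (15).

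### Verifying transience

Our first criterion is that (A3) holds for small $h$, with $U$ empty, if all principal minors of $G(z)$ are nonzero at every $z\in\Sigma$.

For each nonempty set $I$ of disruptors, choose smooth functions $d^I_\alpha$ such that $\sum_{\alpha\in I}d^I_\alpha G_{\alpha\beta}=1$ whenever $\beta\in I\subset I(z)$. Put
$$\Phi_I=\Big(\prod_{\beta\notin I}\lambda_\beta^2\Big)\sum_{\alpha\in I}d_\alpha^I\lambda_\alpha.$$
For $\beta\in I(z)$, the derivative $Y^\beta\Phi_I(z)$ is positive if $I=I(z)$, and it is zero unless $I\supset I(z)$. Add large multiples of the $\Phi_I$ in order of decreasing $|I|$. At each stage, the points with $I(z)=I$ where positivity still fails form a compact set, so one multiple suffices. The result $\Phi_0$ satisfies $Y^\beta\Phi_0>0$ at every point of $\Sigma$ where $\lambda_\beta=0$.

For large $K$, the function $\Phi=\Phi_0+K\sum_\alpha y_\alpha\lambda_\alpha$ has $Y^\beta\Phi=Y^\beta\Phi_0+K\lambda_\beta^2>0$ throughout $\Sigma$. Continuity and rescaling give (A3) for small $h$.

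Our second criterion concerns a single kind of disruptor and is a case of Sullivan's alternative [17]. If $\Omega$ contains no nonempty compact invariant set of $Y$, then (A3) holds. Indeed, if no smooth $\Phi$ had $Y\Phi>0$ on $\Omega$, separation would give a probability measure on $\Omega$ annihilating every $YS$. That measure would be invariant under a smooth extension of $Y$, and so would its support.

We apply this criterion to (18) with $k\ne k^*$. By (19), $Y$ has no zero on the boundary of the triangle with $y<1$. An interior equilibrium must satisfy
$$x_P=\frac Bk,\qquad x_A=\frac{a_A(1-k^*/k)}{a_A+a_P},$$
and it exists exactly when $k>k^*$. Direct differentiation in the coordinates $(x_P,x_A)$ gives
$$\operatorname{div}\frac{Y}{x_Dx_P^2}=\frac{a_P+kx_Dx_P}{x_Dx_P^2}>0.$$
The edges $x_D=0$ and $x_P=0$ are invariant, so Dulac's criterion excludes periodic orbits. The same identity gives a positive trace at the equilibrium.

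The coordinates $\log(x_P/x_D)$ and $\log(x_A/x_P)$ preserve orientation and change at rates $\pi_P-\pi_D$ and $\pi_A-\pi_P$. At the equilibrium, the Jacobian of these rates with respect to $(x_P,x_A)$ has determinant $kx_A(a_A+a_P)>0$. The equilibrium is therefore a hyperbolic source. Take $U$ to be a repelling neighborhood of it when it exists. By the Poincaré–Bendixson theorem, $\Omega$ contains no nonempty compact invariant set, and (A3) follows.

### Resurgence under a strong penalty

We prove Proposition 3(ii), whose hypothesis says that $kz_c(1-h)>B$. For $z\ge z_c$ and $y\le h$, we then have $\pi_D\le\pi_P=-a_Py$ and $\pi_A\ge0$. By (19), $Yz$ and $Yy$ are nonnegative there and do not vanish together. Choose a small $r>0$ so that, for $y\le h$,
$$Y(z+2y)>0\ \text{ when }z\ge z_c-r,\qquad Yz>0\ \text{ when }z_c-r\le z\le z_c.$$

Choose a smooth function $\chi$ with $\chi(0)=-1/2$, with $\chi=2$ on $[z_c-r,1]$, and with $Yz+\chi\lambda>0$ on $\Sigma$. On $[0,z_c-r]$, the last condition is only an upper bound on $\chi$, and it holds at both endpoints. Put
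$$S=z+\chi(z)y,\qquad \psi=\min\Big\{\frac y\delta,\frac{z_c-z}{r}\Big\},\qquad O=\{y\le h,\ \psi<1\}.$$
For small $\delta$, we have $YS\ge\kappa$ on $O$. We also have $Yy<0$ when $y\le\delta$ and $z\le z_c-r/2$.

For fixed $M$, Taylor expansion gives
$$\mathcal G(M\mu S)=M\mu\,y\,YS+M\mu^2\Big[\frac{1-2z+\chi(z)}3+\frac{M\sigma}2z(1-z)+O(y)+o(1)\Big].$$
The first term in brackets is positive at $z=0$ and $z=1$. For large $M$, the sum of the first two terms is therefore positive on $[0,1]$. The error $O(y)$ is absorbed by $M\mu\,y\,YS$, so $\mathcal G(M\mu S)\ge\kappa\mu^2$ on $O$. By (6), the exit time $T$ from $O$ satisfies $\mathbb ET\le Ne^{KN\mu}$.

Where $1/2\le\psi<1$, whichever function attains the minimum in $\psi$ decreases along $F$ at a rate bounded away from zero. Hence $\mathcal G(\varepsilon\psi)\le0$ there for a small fixed $\varepsilon>0$. Another application of (6) gives
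$$\mathbb P\big(\psi(X_T)\ge1\big)\le e^{-\varepsilon N/2}(1+KN\,\mathbb ET)\le e^{-\kappa N}.$$
At every other exit, $T=\tau_h$. Theorem 1 bounds the mean remaining time from any state by $e^{KN\sqrt\mu}$. Therefore
$$\mathbb E\tau_h\le Ne^{KN\mu}+e^{-\kappa N+KN\sqrt\mu},$$
which proves the claim.
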